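# The BFGS method can fail for every choice of strong Wolfe steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a non-convex $C^\infty$ function of four variables, with bounded level sets and the following property. For any fixed constants in the strong Wolfe conditions, there is an open set of initial points and matrices from which the BFGS method, in exact arithmetic, keeps the gradient bounded away from zero however the steps satisfying these conditions are chosen. Thus no line search that enforces them, deterministic or randomized, guarantees convergence.

## 1. Introduction

For smooth convex functions with bounded level sets, the BFGS method is backed by a theorem of Powell [14]: any line search satisfying the Wolfe conditions will do. Without convexity the method may fail. Powell [15] and Dai [4] found cycles in two variables, and Mascarenhas [9] found one in three variables in which every step goes to the global minimizer along the search line. Later examples added bounded level sets and convexity along the search lines [10, 11], a polynomial objective function [5], and arbitrary Wolfe constants [6].

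Each of these examples builds a function around one sequence of iterates. A line search that returns other steps leaves this sequence, and the example says nothing about what happens next. They therefore do not settle a question raised in [9]: can convergence be guaranteed by choosing the steps well? The hope is reasonable. The Fletcher–Reeves method converges under the strong Wolfe conditions with a suitable constant [2], and the Polak–Ribière method, which fails in [15], is rescued by a special line search [7]. For the BFGS method the usual remedy is to change the update, as in [8]. Failure for all Wolfe steps is known for the scaled memoryless BFGS method on a nonsmooth function [3].

We give a negative answer for all line searches that enforce the strong Wolfe conditions, using a single smooth function. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $\sigma_k=s_k^Ty_k$ and $\gamma_k=g_k^TB_k^{-1}g_k$. The method starts from a symmetric positive definite $B_0$ and, with step lengths $\alpha_k>0$, iterates

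$$B_ks_k=-\alpha_kg_k,\qquad S_k=B_k-\frac{g_kg_k^T}{\gamma_k},\qquad B_{k+1}=S_k+\frac{y_ky_k^T}{\sigma_k}.\tag{1}$$

Given $0<c_1<c_2<1$ and $0<c_3<\infty$, we call a step *admissible* if

$$f(x_{k+1})\le f(x_k)+c_1s_k^Tg_k,\qquad c_2\,s_k^Tg_k\le s_k^Tg_{k+1}\le-c_3\,s_k^Tg_k.\tag{2}$$

The strong Wolfe conditions are the case $c_3=c_2$. Admissible steps exist whenever $f$ is smooth and bounded below and $g_k\ne0$; see the proof of Lemma 3.1 in [13].

**Theorem 1.** *There is a $C^\infty$ function $f:\mathbb R^4\to\mathbb R$, all of whose level sets $\{f\le m\}$ are bounded, with the following property. For all $0<c_1<c_2<1$ and $0<c_3<\infty$ there is an open set $U$ of pairs $(x_0,B_0)$, containing a pair with $B_0=I$, such that every sequence of admissible steps starting in $U$ satisfies $\|g_k\|\ge1$ for all $k$.*

The function and the starting data are fixed before the line search is chosen. The search may be a standard one, such as [12], or it may be random. It may even know $f$ completely and plan all its steps in advance. Since $U$ is open, a random starting point does not restore convergence with probability one.

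The proof uses all three inequalities in (2). It does not cover the weak Wolfe conditions, which correspond to $c_3=\infty$, and it covers exact line searches only when they satisfy the Armijo condition in (2). We make no claim about other members of the Broyden class or about finite precision arithmetic.

Theorem 1 follows by gluing together countably many functions of the following kind.

**Theorem 2.** *Given $0<c_1<c_2<1$ and $0<c_3<\infty$, there are a $C^\infty$ function $f:\mathbb R^4\to\mathbb R$, equal to a constant $m$ outside a ball, and an open set $U$, containing a pair with $B_0=I$, such that every sequence of admissible steps starting in $U$ satisfies $f(x_k)<m$ and $\|g_k\|\ge1$ for all $k$. Moreover, some nonempty open cone contains no step of any such sequence.*

In our example $x=(\xi,z)$ has a horizontal part $\xi\in\mathbb R^3$ and a vertical part $z\in\mathbb R$. The horizontal part follows a path with edges parallel to the axes. Along an edge the function flattens out, and the Armijo condition keeps the method there until the slope is tiny. The method must then go to the next corner, where it meets a wall and a much larger gradient across the edge. The new direction points into the wall again, so a second and very short step is unavoidable. This step measures a column of the Hessian, with a result that hardly depends on its length, and makes the method turn.

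We choose these columns so that the vertical entry of $B_k$ grows steadily and the iterates are pushed towards $z=0$. As a result the method never exploits the vertical slope. The linear dependence on $z$ and the scaling symmetry come from [9]. At the end we wind the path onto a limit cycle by means of a flat function, as in the classical "Mexican hat" example for gradient descent (see [1]).

We now give the formal definitions. The matrix $S_k$ is positive semidefinite and its kernel is spanned by the search direction. Hence the *state* $(x_k,S_k)$ determines the possible next states. Equations (1) and (2) are invariant under affine changes of variables and positive scalings of $f$, with the matrices transformed as Hessians. We use this freely.

**The path.** Number the horizontal axes $0,1,2$, and let $\mathbf 1=(1,1,1)$ and $N=60$. Take numbers $\kappa_j$, $j\in\mathbb Z$, with $\kappa_{j+N}=\kappa_j+1$. The *corner* $V_j$ has coordinates $\kappa_j,\kappa_{j-1},\kappa_{j-2}$, with $\kappa_i$ in position $i \bmod 3$. *Edge* $j$ goes from $V_{j-1}$ to $V_j$. It is parallel to axis $j\bmod3$ and its length is $L_j$. Note that $V_{j+N}=V_j+\mathbf 1$.

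At corner $j$ we use orthonormal coordinates $(p,t,u)$ centered at $V_j$, and write $L=L_j$ and $L_+=L_{j+1}$. The coordinate $t=t_j$ runs from $-L$ to $0$ along edge $j$, the coordinate $u$ runs from $0$ to $L_+$ along edge $j+1$, and $p=t_{j-1}$. The coordinates at corner $j+1$ are then $(t,\,u-L_+,\,\pm p)$.

Modulo $N$, the corners $9,18,27,36,46,56$ are called *writers* and the corners $26,35,45,55$ are called *readers*. Both kinds are *special*. They will implement the following operation on an affine function $\pi:\mathbb R^3\to\mathbb R$, given $\beta>0$. For the six writers $j$, in increasing order, replace

$$\pi\leftarrow\pi-\frac{\omega_j}{\beta}\,t_j,\qquad\text{where }\ \omega_9=1,\quad\omega_{18}=-1,\quad\omega_j=-\frac{\pi(V_{j-1})}{L_j}\ \text{ otherwise}.\tag{3}$$

Call the result $\pi^*$, and let $G=\sum\omega_j^2$ and $\|\pi\|_j=|\pi(V_j)|+\|\nabla\pi\|$.

**Theorem 3.** *There are $\delta\in(0,1/4)$, $d>0$ and numbers $\kappa_j$, with all $L_j>0$, such that:*

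*(i) If $\|\pi\|_0\le\delta$ and $|\beta-1|\le\delta$, then $\|\pi^*\|_N\le\delta/2$ and $|G-2|\le\delta/2$.*

*(ii) The lines containing edges $j$ and $k$ are at distance at least $d$ when $|j-k|\ge2$. The line $V_j+\mathbb R\mathbf 1$ is at distance at least $d$ from edge $k$ unless $k\equiv j$ or $j+1\pmod N$.*

We fix this path and put $\ell=c_1\min_jL_j/32$. Let $q=(\xi_0-\xi_2,\xi_1-\xi_2)$, and choose $R$ so that the path lies in $\|q\|\le R-1$.

**The model function.** It depends on a small parameter $h>0$ through

$$w=h^8,\qquad\mu=h^{11},\qquad E=h^{23},\qquad\lambda=1-2h^{24},\qquad\rho=\lambda^{1/N}.\tag{4}$$

All statements below are for sufficiently small $h$. The constants in $O(\cdot)$ may depend on $c_1,c_2,c_3$, on the path and on the constants in the hypotheses, but never on the choice of steps. We write $A\asymp B$ when $A/B$ lies between two such positive constants.

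For each $j$ modulo $N$, take a smooth function $\psi=\psi_j$ on $[-L,\infty)$ such that, with $\eta=-\psi'$,

$$\begin{aligned}
&\eta=\mu/\rho\ \text{ on }[-L,-L+\ell], &&\eta\ \text{ is nonincreasing on }[-L,-L+2\ell],\\
&\eta=c_1E/16\ \text{ on }[-L+2\ell,-2\ell], &&\eta\ge c_1E/16\ \text{ on }[-2\ell,-\ell],\\
&\eta\ge E\ \text{ on }[-\ell,-4w], &&\eta\ge h^{16}\ \text{ on }[-4w,-h^{16}],\\
&\psi(t)=t^2/2\ \text{ for }t\ge-h^{16}, &&\psi(-2\ell)\le3\ell E.
\end{aligned}\tag{5}$$

The last requirement can be met because $wh^{16}=hE$. Let $C_j=\sum_{i>j}\rho^i\psi_i(-L_i)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$.

Let $\mathcal N_r$ be the set of points within distance $r$ of the path in the maximum norm. On the part of $\mathcal N_{2w}$ around edges $j$ and $j+1$ where $t>-L+3w$ and $u<\ell$, define

$$F_0=C_j+\rho^j\left\{\chi\!\left(\tfrac uw\right)\psi_j(t)-\chi\!\left(\tfrac tw\right)\mu u+\chi\!\left(\tfrac tw\right)\chi\!\left(\tfrac uw\right)\left(\frac t{2L}+\frac\mu{2L_+}\right)p^2\right\}.\tag{6}$$

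Consecutive formulas agree on their overlap, where both give $C_j-\rho^j\mu u$. The term $\mu p^2$ will aim the search line at the next corner, and the term $tp^2$ will cancel an off-diagonal entry of $S_k$. Take a smooth $\theta:\mathbb R^3\to[0,1]$ of period $\mathbf 1$, equal to $1$ on $\mathcal N_w$ and supported in the interior of $\mathcal N_{2w}$, and set

$$F=\theta F_0+(1-\theta)\,2C_0\lambda^{\xi_2}.\tag{7}$$

At a special corner choose signs $\nu,\nu'$ so that $\bar t=t-\nu u$ and $\bar p=p-\nu'u$ are constant in the direction $\mathbf 1$. Let $a(\xi)$ be the sum, over the ten special corners of one period, of

$$\chi\!\left(\tfrac{\bar t}w\right)\chi\!\left(\tfrac{\bar p}w\right)(h^{29}+a_j),\qquad a_j=\begin{cases}-\nu\,\bar t^{\,2}/(2h^2L_+^2)&\text{at a reader,}\\ \bar t\,(h^2\bar p+b_jh^{12})&\text{at a writer,}\end{cases}\tag{8}$$

where $b_9=1$, $b_{18}=-1$ and the other $b_j$ vanish. The function $a$ depends only on $q$, and $a=O(h^{14})$. The model function and its symmetry are

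$$\Phi(\xi,z)=F(\xi)+z\,a(\xi),\qquad\Phi(\xi+\mathbf 1,\lambda z)=\lambda\Phi(\xi,z).\tag{9}$$

For $\Phi$ we consider only steps that end in the cylinder $\mathcal C=\{\|q\|\le2R\}$. At corner $j$ we use *local units*: we replace $z$ by $z/\rho^j$ and $\Phi$ by $(\Phi-C_j)/\rho^j$. For $\xi\in\mathcal N_w$, the function is then the expression in braces in (6) plus $za$.

**The states.** A state $(x,S)$ *on edge $j$* is one with $-L+\ell/2\le t(x)\le-2\ell$ and with search line close to that edge. We describe it as follows, in local units.

- The search line is $p=p_*+\dot p\,t$, $u=u_*+\dot u\,t$, and $D=p_*-L\dot p$.
- $\beta=S_{zz}$, and $\Pi$ is the affine function of $\xi$ with gradient $-S_{\xi z}/\beta$ whose graph contains $x$.
- With $\zeta=z-\Pi(\xi)$, the search line lies in $\zeta=0$. In the coordinates $(p,t,u,\zeta)$ the last row of $S$ is $(0,0,0,\beta)$. We take the entries $S_{pp}$, $S_{uu}$ and $X=S_{pu}$ in these coordinates.

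**Theorem 4.** *Let $0\le j<N$, and suppose that a state on edge $j$ satisfies*

$$\begin{gathered}\dot p,\dot u=O(h^{10}),\qquad u_*,X,D=O(h^{14}),\qquad S_{pp},S_{uu}=1+O(h^9),\\ \|\Pi\|_j=O(h^{12}),\qquad 1/2\le\beta\le2,\end{gathered}\tag{10}$$

*and also $u_*=O(h^{18})$ if corner $j$ is special. Then every sequence of admissible steps for $\Phi$ reaches, in $O(|\log h|)$ steps, a state on edge $j+1$ with $\ell<u<L_+-2\ell$. Its parameters satisfy*

$$\dot p^+=\begin{cases}-\Pi(V_j)/(h^2L_+^2)+O(h^{11})&\text{at a reader,}\\O(h^{11})&\text{otherwise,}\end{cases}\qquad\dot u^+=O(|\dot p|+h^{11}),\tag{11}$$

$$D^+=O(h^{20}),\qquad X^+=\begin{cases}O(h^{14})&\text{at a writer,}\\O(|D|+h^{18})&\text{otherwise,}\end{cases}\qquad u_*^+=O(|X|+h^{18}),\tag{12}$$

$$S_{pp}^+=1+O(h^{10}),\qquad S_{uu}^+=S_{pp}+O(h^{19}),\tag{13}$$

$$\Pi^+=\Pi-\frac{h^{12}\omega}\beta\,t+O(h^{16}),\qquad\beta^+=\rho(\beta+h^{24}\omega^2)+O(h^{32}),\tag{14}$$

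*where $\omega=b_j+p_*/h^{10}$ at a writer and $\omega=0$ otherwise. On the way, $a\ge0$ in a neighborhood of each iterate, and each search line makes an angle $O(h^{10})$ with a horizontal axis.*

Let $K$ be the set of states on edge $0$ with

$$\begin{gathered}|\dot p|,|\dot u|\le h^{10},\qquad|u_*|,|X|,|D|\le h^{14},\qquad|S_{pp}-1|,|S_{uu}-1|\le h^9,\\ \|\Pi\|_0\le\delta h^{12},\qquad|\beta-1|\le\delta.\end{gathered}\tag{15}$$

These parameters and $t(x)$ are local coordinates on the 13-dimensional manifold of states. Thus $K$ is compact, and a state satisfying all its inequalities strictly is interior to it.

**Theorem 5.** *Every sequence of admissible steps for $\Phi$ starting in $K$ reaches, in $O(|\log h|)$ steps, the interior of the image of $K$ under the symmetry (9). On the way, the last sentence of Theorem 4 holds.*

Section 2 proves Theorem 3 and records two identities for the update. Section 3 contains the estimates that prove Theorems 4 and 5. Section 4 passes from the model function to Theorems 2 and 1.

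## 2. Algebra

**Proof of Theorem 3.** Edge $j$ involves only $\kappa_{j-3},\dots,\kappa_j$, so the six edges that end at writers can be prescribed independently. We start from a degenerate choice. With $e_0,e_1,e_2$ the unit vectors:

- edges $9$, $18$ and $36$ go from $e_0$ to $0$;
- edge $27$ goes from $0$ to $e_0$;
- edges $46$ and $56$ go from $e_1$ and $e_2$, respectively, to $0$.

The remaining $\kappa_j$ with $0\le j<N$ are zero. Since $t_9=t_{18}$, the first two operations in (3) cancel for every $\beta$. For $\beta=1$ the other four subtract from the current $\pi$, in turn,

$$\pi(0)(1-\xi_0),\qquad\pi(e_0)\xi_0,\qquad\pi(e_1)\xi_1,\qquad\pi(e_2)\xi_2.$$

Each makes $\pi$ vanish at one more of the points $0,e_0,e_1,e_2$ and preserves the previous zeros. Hence $\pi^*=0$ when $\beta=1$. For general $\beta$, the function $\pi^*$ and the last four $\omega_j$ are linear in $\pi$ and polynomial in $1/\beta$. Under the hypothesis of (i), therefore,

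$$\|\pi^*\|_N\le C\delta^2,\qquad|G-2|\le C\delta^2$$

for an absolute constant $C$. Fix $\delta<1/4$ with $C\delta\le1/4$. By uniform continuity, (i) holds after any sufficiently small perturbation of the $\kappa_j$. We choose one for which $1,\kappa_0,\dots,\kappa_{N-1}$ are linearly independent over the rationals.

The $\kappa_j$ are now distinct, and by periodicity their mutual distances are bounded below. In particular $L_j>0$. The line containing edge $j$ has two constant coordinates, $\kappa_{j-1}$ and $\kappa_{j-2}$. Any two such lines have a constant coordinate in a common position, and if $|j-k|\ge2$ its two values differ. This proves the first part of (ii).

If $V_j+\mathbb R\mathbf 1$ meets edge $k$, then $\kappa_i-\kappa_{i'}=\kappa_{k-1}-\kappa_{k-2}$ for distinct $i,i'\in\{j,j-1,j-2\}$. Rational independence gives $i\equiv k-1$ and $i'\equiv k-2\pmod N$, so $k\equiv j$ or $j+1$. The distance bound follows because the corners and edges have only finitely many projections along $\mathbf 1$. ∎

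In the next lemma $e_t$ is the unit vector of the coordinate $t$, the subscript $\perp$ selects the other three coordinates, and $M$ is the corresponding $3\times3$ block of $S$.

**Lemma 1.** *Suppose a state has gradient $-\eta e_t$, with $\eta>0$, and matrix $S$, with $Sv=0$ and $v_t=1$. Let the step $\Lambda v$ be admissible, let $g\neq0$ be the new gradient, and write $g^Tv=\tau\eta$, so that $-c_2\le\tau\le c_3$.*

*(a) If $g_\perp=0$, the new state has the same matrix $S$.*

*(b) In general, put $W=g_\perp^TM^{-1}g_\perp$. If $B$ is the updated matrix, then $-B^{-1}g=Av+r$, where $r_t=0$ and*

$$r_\perp=-\frac{M^{-1}g_\perp}{1+\tau},\qquad A=\frac W{(1+\tau)^2\eta}-\frac{\tau\Lambda}{1+\tau},\qquad g^TB^{-1}g=\frac W{(1+\tau)^2}+\frac{\tau^2\eta\Lambda}{1+\tau}.\tag{16}$$

*Proof.* We have $B=S+yy^T/\sigma$, with $y=g+\eta e_t$ and $\sigma=(1+\tau)\eta\Lambda$. In case (a), $g$ is a multiple of $y=\Lambda Bv$. Thus $gg^T/(g^TB^{-1}g)=yy^T/\sigma$, which proves (a).

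For (b), multiplying $B(Av+r)=-g$ by $v^T$ gives $y^T(Av+r)=-\tau\eta\Lambda$. The $\perp$ components of the same equation then read $Mr_\perp-\tau g_\perp/(1+\tau)=-g_\perp$, which gives $r_\perp$. The formula for $A$ follows from $y^T(Av+r)=A(1+\tau)\eta-W/(1+\tau)$. The last formula follows from $g^TB^{-1}g=-A\tau\eta+W/(1+\tau)$. ∎

## 3. Estimates

We work in the local units of a corner $j$ with $0\le j\le N$. First we describe $\Phi$ along the lines that will occur.

**Lemma 2.** *Consider a line on which $p,u,z$ are affine functions of $t$ with*

$$p(0),\ \dot p,\ \dot u=O(h^{10}),\qquad u(0)=O(h^{14}),\qquad z(0),\ \dot z=O(h^{12}).\tag{17}$$

*Let $\varphi(t)$ be the value of $\Phi$ on the part of the line in $\mathcal C$ with $t\ge-L+4w$.*

*(a) Near each point with $t\le-4w$ we have $a=0$ and $\Phi=\psi(t)$.*

*(b) On $[-4w,w]$ we have $\varphi=\psi+O(h^{25})$ and $\varphi'=\psi'+O(h^{17})$.*

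*(c) On $[-h^{16},w]$ we have $\varphi''=1+O(h^{10})$, and $\varphi'(0)=O(h^{20})$.*

*(d) We have $\varphi\ge w^2/3$ for $t\ge w$, and $\varphi\ge1$ for $t>2w$.*

*Proof.* The part of the line in $\mathcal C$ has bounded length, because edge $j$ is not parallel to $\mathbf 1$. It therefore stays within $O(h^{10})$ of the line containing that edge. Theorem 3(ii), (6) and (8) give (a).

For $|t|\le4w$ we have $u=O(h^{14})$ and $\chi(u/w)=1$. The second and third terms in the braces in (6) are $O(h^{25})$ and $O(h^{28})$, and $za=O(h^{26})$. Differentiation along the line multiplies these bounds by at most $O(1/w)$. This proves (b).

On $[-h^{16},w]$ all cutoffs equal $1$ and $\psi''=1$. The $p^2$ term contributes $O(h^{20})$ to $\varphi''$, and $za$ contributes $O(h^{10})$. At $t=0$ the derivatives of $\mu u$, of the $p^2$ term and of $za$ are $O(h^{21})$, $O(h^{20})$ and $O(h^{24})$. This proves (c).

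Finally, $C_0\asymp\mu/(1-\lambda)$ tends to infinity as $h\to0$, while $C_j-C_0=O(\mu)$. In local units, the function $2C_0\lambda^{\xi_2}$ in (7) therefore exceeds $2$ along the line. For $w\le t\le2w$ it is averaged with $t^2/2+O(h^{25})$. For $t>2w$ we have $\theta=0$, by Theorem 3(ii). Since $za=O(h^{26})$, (d) follows. ∎

**Proof of Theorem 4.** We use the coordinates $(p,t,u,\zeta)$ of the given state throughout. Its search direction is $v_0=(\dot p,1,\dot u,0)$, and its search line satisfies (17). From $Sv_0=0$ and (10),

$$S_{pt}=-\dot p+O(h^{19}),\qquad S_{ut}=O(h^{10}),\qquad S_{tt}=O(h^{20}).\tag{18}$$

*Part 1: the edge.* While $t\le-\ell$ the gradient is $-\eta(t)e_t$. By Lemma 1(a), neither $S$ nor the search line changes.

By (5), Lemma 2 and $\ell\le c_1L/32$, the function $\varphi$ can drop by at most

$$c_1EL/16+3\ell E+O(h^{25})\le c_1EL/6$$

after $t=-L+2\ell$. Suppose a step goes from a point with $t\le-L+2\ell$ and slope $-\eta$ to a point with $t\ge-2\ell$. Since $\eta(t)$ is nonincreasing on $[-L,-L+2\ell]$, the Armijo condition gives

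$$\tfrac78\,c_1L\eta\le c_1(L-4\ell)\eta\le2\ell\eta+\tfrac16c_1LE\le c_1L\left(\tfrac1{16}\eta+\tfrac16E\right).\tag{19}$$

Hence $\eta<E$. On $[-L+2\ell,-2\ell]$ we also have $\eta<E$, and each step within $t\le-\ell$ multiplies $\eta$ by at most $c_2$. It follows by induction that every step on this line that ends at $t\ge-2\ell$ starts with $\eta<E$.

Such a step cannot end in $[-\ell,-h^{16}]$, where $\varphi'\le-E$. It cannot end at $t\ge w$, because it starts from a value $O(E)$, which is less than $w^2/3$. By Lemma 2(c) and (2), it ends either at $t<-\ell$ or at $t=O(h^{20})$. Since $\eta\ge c_1E/16$ for $t\le-\ell$, the second alternative occurs after $O(|\log h|)$ steps.

Renumber the iterates so that this step goes from $x_0$ to $x_1$. Then

$$S_0=S,\qquad g_0=-\eta e_t,\quad\eta\asymp E,\qquad s_0=\Lambda v_0,\quad\Lambda\asymp1,\qquad\sigma_0\asymp E.$$

*Part 2: the short step.* Near $x_1$ the function is

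$$\frac{t^2}2-\mu u+\left(\frac t{2L}+\frac\mu{2L_+}\right)p^2+(\Pi+\zeta)a.\tag{20}$$

Consider points with $t=O(h^{20})$ and $p-p_*,\ u-u_*,\ \zeta=O(h^{30})$; the point $x_1$ is one of them. If the corner is not special, $a=0$ near these points. If it is special, then $\bar t=O(h^{18})$, and (8) gives

$$\begin{gathered}a=h^{29}(1+O(h)),\qquad\nabla a=O(h^{12}),\qquad\partial_pa=O(h^{20}),\\ \partial_ta=h^{12}\omega+O(h^{20})\ \text{ at a writer},\qquad\partial_ta=O(h^{16})\ \text{ at a reader}.\end{gathered}\tag{21}$$

In all cases the gradient at these points satisfies

$$g_p=\frac{\mu p_*}{L_+}+O(h^{30}),\qquad g_t=O(h^{20}),\qquad g_u=-\mu+O(h^{24}),\qquad g_\zeta=O(h^{29}).\tag{22}$$

Apply Lemma 1(b) at $x_1$. We have $W\asymp\mu^2=h^{22}$, which dominates $\eta\asymp h^{23}$. Thus, whatever $\tau$ the line search has chosen, $A\asymp\mu^2/E$ is positive and $\gamma_1\asymp\mu^2$. The new direction is $v_1=v_0+r/A$, and

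$$v_{1,t}=1,\qquad v_1-v_0=O(h^{12}),\qquad v_{1,\zeta}=O(h^{30}),\qquad-g_1^Tv_1=\gamma_1/A\asymp E.$$

This line also satisfies (17). The value at $x_1$ is $O(h^{25})$, so the next step cannot reach $t\ge w$. By Lemma 2(c) and (2), it is $s_1=\Lambda_1v_1$ with $\Lambda_1\asymp E$. In particular, (21) and (22) hold on the whole segment from $x_1$ to $x_2$.

Put $n=y_1/\Lambda_1$. This is the mean over the segment of the Hessian of (20) applied to $v_1$. The horizontal Hessian of $(\Pi+\zeta)a$ there is $\Pi\nabla^2a+O(h^{24})$. At a writer $\Pi\nabla^2a=O(h^{14})$. At a reader it is $O(h^{10})$, its $p$ row vanishes, and its $(t,u)$ entry is $\Pi/(h^2L_+^2)$. Therefore

$$\begin{aligned}
n_t&=1+O(h^{10}),\qquad n^Tv_1=1+O(h^{10}),\qquad n_\zeta=\partial_ta(x_1)+O(h^{21}),\\
n_p&=p_*/L+O(h^{14})\ \text{ at a writer},\qquad n_p=p_*/L+O(h^{21})\ \text{ otherwise},\\
n_u&=\Pi(V_j)/(h^2L_+^2)+O(h^{20})\ \text{ at a reader},\qquad n_u=O(h^{14})\ \text{ otherwise}.
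\end{aligned}\tag{23}$$

In all cases $n_p,n_u=O(h^{10})$ and $n_\zeta=O(h^{12})$. The factor $\Lambda_1$ cancels in the update, and

$$B_2=S_1+\frac{nn^T}{n^Tv_1},\qquad S_1=S+\frac{y_0y_0^T}{\sigma_0}-\frac{g_1g_1^T}{\gamma_1}.\tag{24}$$

*Part 3: the turn.* By (24), $(B_2)_{uu}=O(\mu^2/E)$. The Cauchy–Schwarz inequality gives $\gamma_2\ge g_{2,u}^2/(B_2)_{uu}$, so $1/\gamma_2=O(1/E)$.

Choose $k$ and $k'$ so that $e_p+ke_u$ and $e_\zeta+k'e_u$ are orthogonal to $g_1$. By (22),

$$k=p_*/L_++O(h^{19}),\qquad k'=O(h^{18}).$$

Let $e$ be either of these two vectors. It is also orthogonal to $g_0$ and $y_0$, so $S_1e=Se$ and $g_2^Te=\Lambda_1n^Te$. Let $d_2=-B_2^{-1}g_2$, and multiply $B_2d_2=-g_2$ by $v_1$ and by the two vectors $e$. Using $S_1v_1=0$ and $g_2^Tv_1=O(E)$, we get

$$n^Td_2=O(E),\qquad(e_p+ke_u)^TSd_2=O(Eh^{10}),\qquad(e_\zeta+k'e_u)^TSd_2=O(Eh^{12}).\tag{25}$$

By (10), (18) and (23), these equations imply that the $t$, $p$ and $\zeta$ components of $d_2$ are $O(E+h^{10}|d_{2,u}|)$. Then (22) gives

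$$\gamma_2=-g_2^Td_2=\mu(1+O(h))\,d_{2,u}+O(h^{20}E).$$

Hence $d_{2,u}>0$ and $E/d_{2,u}=O(\mu)$. Dividing (25) by $d_{2,u}$, we find that $v_2=d_2/d_{2,u}$ satisfies

$$v_{2,t}=-n_u+O(h^{11}),\qquad v_{2,p}=-\frac{p_*}{L_+}-X+O(h^{19}),\qquad v_{2,\zeta}=O(h^{18}).\tag{26}$$

On the line through $x_2$ with direction $v_2$, it follows that

$$t=O(h^{20})\ \text{ at }u=0,\qquad p=-L_+X+O(h^{19})\ \text{ at }u=L_+.\tag{27}$$

Thus this line satisfies (17) at corner $j+1$.

Between $x_2$ and $u=4w$ we have $t=O(h^{18})$. There the terms of $\Phi$ other than $-\mu u$ are $O(h^{26})$, with derivatives $O(h^{18})$ along the line. For $4w\le u\le\ell$ they vanish. The slope is therefore $-\mu+O(h^{18})$ up to $u=\ell$, and no admissible step ends there. The computation (19), with $\eta=\mu(1+O(h))$ and an extra factor $1+O(h)$, excludes $u\ge L_+-2\ell$.

Hence $x_3$ has $\ell<u<L_+-2\ell$. The gradient $g_3$ is a negative multiple of $e_u$, the step is $s_2=\Lambda_2v_2$ with $\Lambda_2\asymp1$, and $\sigma_2\asymp\mu$.

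*Part 4: the new state.* Write $T=S_3$. Since $g_3$ is a multiple of $e_u$, the $(t,p,\zeta)$ block of $T$ equals that of

$$B_3=S+\frac{nn^T}{n^Tv_1}+\frac{y_0y_0^T}{\sigma_0}-\frac{g_1g_1^T}{\gamma_1}-\frac{g_2g_2^T}{\gamma_2}+\frac{y_2y_2^T}{\sigma_2}.$$

The last four denominators are at least a constant times $E=h^{23}$. By (22), the $t$, $p$ and $\zeta$ components of $y_0,g_1,g_2,y_2$ are $O(h^{20})$, $O(h^{21})$ and $O(h^{29})$. With (18) and (23) this gives

$$\begin{aligned}
T_{tt}&=1+O(h^{10}),&T_{pp}&=S_{pp}+O(h^{19}),&T_{tp}&=n_p-\dot p+O(h^{18}),\\
T_{t\zeta}&=n_\zeta+O(h^{22}),&T_{p\zeta}&=O(h^{22}),&T_{\zeta\zeta}&=\beta+n_\zeta^2+O(h^{34}).
\end{aligned}\tag{28}$$

Let $v_3$ span the kernel of $T$, with $v_{3,u}=1$. The $(t,p,\zeta)$ components of $B_3v_3$ vanish, and those of $B_3v_2=y_2/\Lambda_2$ are $O(h^{20})$. The block (28) has a bounded inverse, so $v_3=v_2+O(h^{20})$. Therefore (26) and (27) also hold for the new search line. The coordinates at corner $j+1$ are $(t,u-L_+,\pm p)$, so this proves (11) and the estimates for $D^+$ and $u_*^+$.

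From $Tv_3=0$ we get $T_{u\zeta}=O(h^{18})$. Also $\zeta(x_3)=O(h^{18})$ and $t(x_3)=O(h^{10})$. By (28), the graph of the new $\Pi$ is

$$\zeta=-\frac{n_\zeta}\beta\,t+O(h^{18}).$$

Passing to the new coordinate $\zeta$ replaces the horizontal block of $T$ by its Schur complement, which changes it by $O(h^{24})$. Passing to the new local units divides this block and $\Pi$ by $\rho=1+O(h^{24})$, and multiplies $T_{\zeta\zeta}$ by $\rho$. Now (13), (14) and the estimate for $X^+$ follow from (21), (23), (28) and $p_*/L-\dot p=D/L$.

Finally, $a$ vanishes near every iterate except $x_1$ and $x_2$ at a special corner, where it is positive by (21). The bounds on $v_0,\dots,v_3$ give the claim about the angles. ∎

**Proof of Theorem 5.** Apply Theorem 4 for $j=0,\dots,N-1$. The number of applications is fixed, so (11)–(14) reproduce (10) each time.

By (12), $D=O(h^{20})$ from edge $1$ on. From edge $2$ on, $X=O(h^{18})$ on edge $j$ unless corner $j-1$ is a writer. From edge $3$ on, $u_*=O(h^{18})$ on edge $j$ unless corner $j-2$ is a writer. Thus the extra hypothesis holds at all special corners. Corners $57$, $58$ and $59$ are not special, so on edge $N$ we have

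$$\dot p,\dot u=O(h^{11}),\qquad u_*,X,D=O(h^{18}),\qquad S_{pp},S_{uu}=1+O(h^{10}).$$

These quantities satisfy (15) strictly, and the bounds on $t$ are strict by Theorem 4.

It remains to consider $\beta$ and $\pi=\Pi/h^{12}$. At a writer $p_*=L_j\dot p+O(h^{20})$. By (11), $\omega=b_j+O(h)$ at corners $9$ and $18$, and $\omega=-\pi(V_{j-1})/L_j+O(h)$ at the other four writers. Hence (14) reproduces (3) up to $O(h)$. In terms of the initial $\pi$ and $\beta$, the values on edge $N$ are

$$\Pi_N=h^{12}(\pi^*+O(h)),\qquad\beta_N=\lambda\beta+h^{24}(G+O(h)).$$

Theorem 3(i) gives $\|\Pi_N\|_N<\delta h^{12}$. Since $\lambda=1-2h^{24}$, it also gives

$$|\beta_N-1|=\left|\lambda(\beta-1)+h^{24}(G-2+O(h))\right|\le(\lambda+h^{24})\delta<\delta.\qquad∎$$

## 4. Compactness

**Proof of Theorem 2.** Fix $h$ so small that Theorem 5 holds, and regard $F$ as a function of $(q,\xi_2)$. For $\varepsilon>0$ define, on the space $\mathbb R^4$ of points $(q,r,z)$,

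$$f_\varepsilon(q,r,z)=z\,(a(q)+\varepsilon)+\begin{cases}F(q,1/r)&\text{if }r>0,\\0&\text{if }r\le0.\end{cases}$$

By (9), every derivative of $F$ is bounded by a constant times $\lambda^{\xi_2}$ when $q$ is bounded. The derivatives of $1/r$ grow only polynomially in $1/r$, so $f_\varepsilon$ is $C^\infty$.

Let $Q=\{\|q\|\le R,\ |r|\le1,\ |z|\le1\}$. Take a smooth $\Theta$ with values in $[0,1]$, equal to $1$ on $Q$ and supported in $2Q$, and put

$$f=\Theta f_\varepsilon+1-\Theta.$$

For a positive integer $i$, *chart $i$* is the affine map $(q,\xi_2,z)\mapsto(q,\ 1/i-\xi_2/i^2,\ \lambda^iz)$, with function values divided by $\lambda^i$. In this chart $f_\varepsilon$ becomes

$$F\!\left(q,\frac{\xi_2}{1-\xi_2/i}\right)+z\,(a+\varepsilon),$$

which tends to $\Phi$ in $C^2$ on compact sets as $i\to\infty$ and $\varepsilon\to0$. The change from chart $i+1$ to chart $i$ tends to the symmetry (9). Let $K_i$ be the set of states that lie in $K$ when written in chart $i$.

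We claim that the following holds for all small $\varepsilon$ and all $i\ge i_0$. Every sequence of admissible steps for $f$ starting in $K_i$ reaches $K_{i+1}$. On the way, its iterates lie in the interior of $Q$ and have $a\ge0$ and $f<1$, and its steps make an angle less than $1/10$ with a horizontal axis in chart $i$.

Suppose not, and take counterexamples with $i\to\infty$ and $\varepsilon\to0$, each written in its own chart. Since $K$ is compact, we may assume that their initial states converge. Suppose inductively that their $k$th states converge to the $k$th state of an admissible sequence for $\Phi$ that has not yet completed the passage described in Theorem 5. The search rays then converge too. The limit ray is nearly parallel to a horizontal axis, so the parts of the rays in $\mathcal C$ are uniformly bounded.

In the original units $f(x_k)\to0$. The next iterates therefore have $f<1$, so they lie in $\mathcal C$ and satisfy $f_\varepsilon\le f$. Along a subsequence they converge to a point of the limit ray at which $\Phi$ does not exceed its starting value. That value is $O(\mu)$ in local units, so by Lemma 2(d) the point lies over $\mathcal N_{2w}$. Hence these iterates eventually lie in the interior of $Q$, where $f=f_\varepsilon$.

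The initial slopes converge to a nonzero limit, and the Hessians of $f_\varepsilon$ in the charts are uniformly bounded on compact sets. The condition involving $c_2$ thus bounds the lengths of the steps from below. Consequently the limit step is nonzero and satisfies (2) for $\Phi$. It has $\sigma_k>0$, so the next states converge as well.

After a bounded number of steps the limit sequence reaches the interior of the image of $K$, by Theorem 5. Being in this interior is an open condition. So are the angle condition and the condition that $a\ge0$ near an iterate. The approximating sequences therefore satisfy the claim eventually, which is a contradiction.

Fix $\varepsilon$ and $i_0$ as in the claim. By induction on $i$, every admissible sequence starting in $K_{i_0}$ satisfies

$$f(x_k)<1,\qquad\frac{\partial f}{\partial z}(x_k)=a+\varepsilon\ge\varepsilon\qquad\text{for all }k.$$

The angle condition gives $|s_z|\le C\|s_q\|$ for all its steps $s$, with a fixed $C$. The steps therefore avoid the open cone $|s_z|>C\|s_q\|$.

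Let $U$ be the set of pairs $(x_0,B_0)$ whose state is interior to $K_{i_0}$. It is open, because the state depends continuously on the pair. To see that it is not empty, take an interior state $(x_0,S)$ with kernel vector $v$, and let $B_0=S+g_0g_0^T$. Since $g_0^Tv\ne0$, this matrix is positive definite, with $\gamma_0=1$ and $S_0=S$.

A linear change of variables turns this $B_0$ into $I$ and keeps the gradients bounded away from zero. Replacing $f(x)$ by $b^2f(x/b)$ then preserves $B_0$ and multiplies the gradients by $b$. For large $b$ we get $\|g_k\|\ge1$. ∎

**Proof of Theorem 1.** For $i\ge3$, apply Theorem 2 with $(c_1,c_2,c_3)=(1/i,\,1-1/i,\,i)$. We obtain a function $f_i$, equal to $m_i$ outside the ball of radius $r_i$ about the origin, an open set $U_i$ and an open cone $\Gamma_i$. After adding constants, we may assume that $\min f_i\ge i$ and $\min f_i\ge m_j$ for all $j<i$.

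We choose centers $o_i$ inductively. Let $P_i$ be the ball of radius $r_i+2$ about $o_i$. Let $Z_i$ be a ball about the origin that contains $\{\|x\|^2\le m_i\}$ and all earlier $P_j$. Take $o_i$ so far out in the cone $-\Gamma_i$ that $P_i$ is disjoint from $Z_i$ and every vector from $P_i$ to $Z_i$ lies in $\Gamma_i$.

Define $f(x)=\|x\|^2$ outside the balls $P_i$, and

$$f(x)=\theta_i(x)f_i(x-o_i)+(1-\theta_i(x))\|x\|^2\qquad\text{on }P_i.$$

Here $\theta_i$ is a smooth cutoff with values in $[0,1]$, supported in the interior of $P_i$ and equal to $1$ for $\|x-o_i\|\le r_i+1$. The function $f$ is $C^\infty$. Its level sets are bounded, because $f\ge i$ on $P_i$.

Outside $Z_i$, the inequality $f(x)<m_i$ implies $\|x-o_i\|\le r_i$. Start the method in $U_i$ translated by $o_i$. As long as the iterates form a translated admissible sequence for $f_i$, their values are below $m_i$ and their search directions are not in $\Gamma_i$. The search rays therefore miss $Z_i$. The next admissible step for $f$ thus ends where $f$ coincides locally with $f_i(\cdot-o_i)$, and it is admissible for that function. By induction, $\|g_k\|\ge1$ for all $k$.

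Finally, given any $c_1,c_2,c_3$, every step admissible for these constants is admissible for $(1/i,\,1-1/i,\,i)$ when $i$ is large. We take for $U$ the corresponding translate of $U_i$. ∎
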